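# A short proof of the mean-square bound for stochastic approximation with delayed updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mahajan, Niculescu, and Vidyasagar bound the asymptotic root-mean-square error of delayed stochastic approximation with constant step size $\alpha$ by $\mathcal O(\sqrt\alpha)$. We give a short, self-contained proof with explicit constants. The limiting delay-differential equation (DDE) is controlled by a weighted sum of past iterates, so no supremum has to be estimated inside an expectation. Orthogonality of the noise and Gronwall's inequality then suffice. Both proofs use a halving property of the DDE, which the original paper infers from asymptotic stability. We show that it must be assumed, because the bound is false under asymptotic stability alone. For globally exponentially stable DDEs, our argument also removes the assumption that the iterates are stable.**

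***Index Terms*—stochastic approximation; mean-square error; time-delay systems**

## I. Introduction

Stochastic approximation looks for a zero of a map $f\colon\mathbb R^p\to\mathbb R^p$ using noisy measurements. If each measurement arrives $d\ge0$ steps late and the step size is a constant $\alpha\in(0,1]$, the algorithm is

$$\theta_{n+1}=\theta_n+\alpha\big[f(\theta_{n-d})+\xi_{n+1}\big],\qquad n\ge d,\tag{1}$$

where $\{\xi_n\}$ is the noise. Mahajan, Niculescu, and Vidyasagar [1] relate (1) to the DDE

$$\dot z(t)=f(z(t-\tau)),\qquad \tau=\alpha d.\tag{2}$$

With the equilibrium placed at the origin, their main result [1, Thm. 1] is

$$\limsup_{n\to\infty}\mathbb E[|\theta_n|^2]^{1/2}\in\mathcal O(\sqrt\alpha),\qquad \limsup_{n\to\infty}\mathbb P(|\theta_n|>\varepsilon)\in\mathcal O(\alpha).\tag{3}$$

Their proof measures the state by the largest iterate in a delay window. It uses a tracking estimate that is uniform along sample paths, together with separate estimates for small and large states. The proofs of these estimates [1, Lemmas 2 and 3] are omitted there.

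This paper makes two contributions. First, we prove (3) without any of those estimates. At time $n$, the next $d$ drift terms are already known. Following them without noise produces a continuous initial segment for (2), whose size is bounded by a weighted *sum* of past iterates. The root-mean-square size of this sum is controlled by the triangle inequality, with no loss as $d$ grows at fixed $\tau$. It is therefore enough to compare (1) and (2) at one time.

Second, we clarify the hypothesis. The proof in [1] uses the property that, on a given ball, the DDE halves every initial segment in a common time [1, Remark 2]. This does not follow from global asymptotic stability, as is claimed there, and the first bound in (3) can fail without it. We state the property explicitly, and also prove what remains true in its absence.

We retain from [1] the plan of balancing contraction against error over a fixed horizon. It comes from the delay-free analysis in [2], [3], and has a counterpart in numerical analysis [4], [5]. Piecewise constant interpolation [6], integral norms on histories [7], and prediction across the delay [8] are also classical. The simplification comes from combining them. Other analyses of delayed updates concern gradient methods [9]–[11] or strongly monotone maps [12], and the recent elementary argument in [13] concerns contractions without delay. We need no such structure on $f$.

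Sec. II gives an example and background. Sec. III contains the main proof, which uses neither. Sec. IV gives applications, and Sec. V concludes. We write $|\cdot|$ for the Euclidean norm, $\|X\|_2=\mathbb E[|X|^2]^{1/2}$, and $[\![z_t]\!]=\sup_{t-\tau\le s\le t}|z(s)|$. A *solution* of (2) is understood to be continuous on $[-\tau,\infty)$.

## II. A Motivating Example and Background

Flat equilibria are known to change the $\sqrt\alpha$ scaling when there is no delay [14], [15]. The following example shows this effect under all the assumptions listed in [1].

**Example 1** Let $f(\theta)=\tanh\theta-\theta$ on $\mathbb R$ and $\tau\le\frac12$. Let $\theta_0=\dots=\theta_d=0$, and let the $\xi_n$ be independent fair signs. The map $f$ is $1$-Lipschitz, vanishes only at $0$, and satisfies $|f(\theta)|\le\theta^2$.

*The iterates are bounded.* If $|\theta_k|\le5$ for all $k\le n$, then $|\theta_n-\theta_{n-d}|\le6\tau\le3$. The identity

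$$\theta_{n+1}=(1-\alpha)\theta_n+\alpha[\theta_n-\theta_{n-d}+\tanh\theta_{n-d}+\xi_{n+1}]$$

then gives $|\theta_{n+1}|\le5$.

*The DDE is globally asymptotically stable.* The function $V(\theta)=\theta^2/2-\log\cosh\theta$ is positive definite and radially unbounded, and $V'=-f$. For $t\ge\tau$,

$$\frac{d}{dt}V(z(t))\le-\dot z(t)^2+|\dot z(t)|\int_{t-\tau}^t|\dot z|\le-\Big(1-\frac\tau2\Big)\dot z(t)^2+\frac12\int_{t-\tau}^t\dot z^2.$$

Integration gives

$$V(z(t))+(1-\tau)\int_\tau^t\dot z^2\le V(z(\tau))+\frac\tau2\int_0^\tau\dot z^2\le2[\![z_0]\!]^2.$$

Thus the origin is stable and solutions are bounded. Moreover, $\dot z=f(z(\cdot-\tau))$ is square integrable and uniformly continuous, so it tends to zero. Hence $z(t)\to0$.

*The error is not $\mathcal O(\sqrt\alpha)$.* Let $a=\limsup_n\|\theta_n\|_2\le5$. A sum of $N$ fair signs has second moment $N$ and fourth moment at most $3N^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{N/3}$. Summing (1) over $N$ steps and using $|f(\theta)|\le\theta^2$, we obtain

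$$\alpha\sqrt{N/3}\le2a+\alpha Na^2.$$

So $a>0$, and the choice $N=\lceil1/(\alpha a)\rceil$ yields $\sqrt{\alpha/(3a)}\le8a$. Therefore $a\ge\alpha^{1/3}/6$. This contradicts (3) as $\alpha\to0$, whether $d$ or $\tau$ is held fixed.

What asymptotic stability does provide is the following known fact (see [16]).

**Lemma 1** *Let $f$ be Lipschitz and let the origin be globally asymptotically stable for (2). For all $R<\infty$ and $\delta>0$, there is a $T$ such that every solution with $[\![z_0]\!]\le R$ satisfies $|z(t)|\le\delta$ for $t\ge T$.*

PROOF By stability, there is an open ball $B$ of segments, centered at zero, whose solutions never exceed $\delta$ in norm. The segments $z_\tau$ with $[\![z_0]\!]\le R$ are uniformly bounded and uniformly Lipschitz, so they lie in a compact set. The solution from each point of this set enters $B$ at some time. By continuous dependence, so do the solutions from a neighborhood of that point. A finite subcover gives $T$. ∎

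## III. Convergence Analysis with a Single Delay

We use the following parts of the assumptions of [1], with the same labels.

**(A1)** $f(0)=0$.

**(A2)** $f$ is Lipschitz with constant $L$.

**(A3)** For $\mathcal F_n=\sigma(\theta_k,\xi_k:k\le n)$, we have $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[|\xi_{n+1}|^2\mid\mathcal F_n]\le C_\xi(1+|\theta_n|^2)$.

**(A4)** The origin is globally asymptotically stable for (2).

**(A5)** $\sup_n\|\theta_n\|_2\le C_\theta$, and the variables $\max_{0\le j\le d}|\theta_{n-j}|^2$ are uniformly integrable.

Thus the noise terms are orthogonal, and $\|\xi_n\|_2\le\sigma:=[C_\xi(1+C_\theta^2)]^{1/2}$. This is all we need about the noise. (The variance bound is printed in [1] with $\xi_n$ in place of $\xi_{n+1}$, which has the same consequence.)

We also use the halving property of [1, Remark 2].

**(H)** For each $R<\infty$, there is a $T_0$ such that $[\![z_{T_0}]\!]\le\frac12[\![z_0]\!]$ for all solutions with $[\![z_0]\!]\le R$.

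The weighted sum that replaces the window maximum, and its total weight, are

$$Y_n=|\theta_n|+\alpha L\sum_{j=1}^d|\theta_{n-j}|,\qquad c=1+L\tau.$$

As in [1], we first choose a radius and then a horizon.

**Remark 1** Since $Y_n\le c\max_{0\le j\le d}|\theta_{n-j}|$, (A5) provides an $R<\infty$ with

$$\sup_n\|Y_n\mathbb 1\{Y_n>R\}\|_2\le2c\sqrt\alpha.\tag{4}$$

For instance, one can take $c$ times the radius in [1, Remark 1].

**Remark 2** Applying (H) $m$ times, where $2^m\ge2c$, gives a horizon $T=mT_0$ such that

$$|z(T)|\le\frac{[\![z_0]\!]}{2c}\quad\text{for all solutions with }[\![z_0]\!]\le R.\tag{5}$$

**Theorem 1** *Assume (A1)–(A5) and (H). Let $R\in(0,\infty]$ and $T$ satisfy (4) and (5), and put*

$$S=\tau+T,\qquad K=e^{LS}\big(2c+\sigma\sqrt S+LC_\theta\big).$$

*Then, for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\|\theta_n\|_2\le2K\sqrt\alpha,\qquad\limsup_{n\to\infty}\mathbb P(|\theta_n|>\varepsilon)\le\frac{4K^2\alpha}{\varepsilon^2}.$$

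PROOF Fix $n\ge d$ and set $\Theta(t)=\theta_{n+\lfloor t/\alpha\rfloor}$ for $t\ge-\tau$. Define the noise-free continuation $x$ by $x=\Theta$ on $[-\tau,0]$ and

$$x(t)=\theta_n+\int_0^tf(x(s-\tau))\,ds,\qquad t\ge0.$$

*Contraction.* Since $Y_n=|\theta_n|+L\int_{-\tau}^0|x(s)|\,ds$, we have

$$|x(t)|\le Y_n+L\int_0^{\max(t-\tau,0)}|x(s)|\,ds,\qquad t\ge0.\tag{6}$$

Hence $z=x(\tau+\cdot)$ is a solution of (2) with $[\![z_0]\!]\le Y_n$. Gronwall's inequality also gives $|x(t)|\le e^{Lt}Y_n$ for $t\ge0$. By (5),

$$|x(S)|\le\frac{Y_n}{2c}+e^{LS}Y_n\mathbb 1\{Y_n>R\}.\tag{7}$$

*Comparison.* For $0\le t\le S$ and $k=\lfloor t/\alpha\rfloor$, summing (1) gives

$$\begin{aligned}\Theta(t)-x(t)={}&\int_0^t\big[f(\Theta(s-\tau))-f(x(s-\tau))\big]\,ds\\&+\alpha\sum_{j=1}^k\xi_{n+j}-(t-k\alpha)f(\theta_{n+k-d}).\end{aligned}$$

The function $g(t)=\|\Theta(t)-x(t)\|_2$ vanishes on $[-\tau,0]$ and is bounded on $[0,S]$. The triangle inequality and orthogonality of the noise give

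$$g(t)\le L\int_0^tg(s)\,ds+\sigma\sqrt{\alpha S}+\alpha LC_\theta.$$

By Gronwall's inequality,

$$g(S)\le e^{LS}\big(\sigma\sqrt{\alpha S}+\alpha LC_\theta\big).\tag{8}$$

*Conclusion.* With $N=\lfloor S/\alpha\rfloor$ we have $\Theta(S)=\theta_{n+N}$, so (4), (7), and (8) yield

$$\|\theta_{n+N}\|_2\le\frac{\|Y_n\|_2}{2c}+K\sqrt\alpha.$$

Let $a=\limsup_n\|\theta_n\|_2\le C_\theta$. The weights in $Y_n$ sum to $c$, so $\limsup_n\|Y_n\|_2\le ca$. Therefore $a\le a/2+K\sqrt\alpha$, which is the first bound. Chebyshev's inequality gives the second. ∎

**Remark 3** For given $L,C_\xi,C_\theta$, the constant $K$ depends on $\alpha$ and $d$ only through $\tau$ and $T$. As in the proof of [1], the bounds are uniform in $\alpha$ when these two times stay bounded. For fixed $\tau$, this covers two cases.

- The DDE is globally exponentially stable. Then one can take $R=\infty$.
- The DDE satisfies (A4) and is locally exponentially stable, and one finite $R$ satisfies (4) for all $\alpha$. Here (H) follows from Lemma 1: solutions from a ball reach the region of exponential decay by a common time, and grow by at most a fixed factor on the way.

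Example 2 below shows that the dependence on $T$ cannot be removed.

**Remark 4** Under (A1)–(A5) alone, Lemma 1 provides a $T$ for which (5) holds with $\varepsilon/2$ on the right. Define $K$ using this $T$. The first term in (7) becomes $\varepsilon/2$, so $|\theta_{n+N}|\le\varepsilon/2+W_n$ with $\|W_n\|_2\le K\sqrt\alpha$. Consequently,

$$\limsup_{n\to\infty}\|\theta_n\|_2\le\frac\varepsilon2+K\sqrt\alpha,\qquad\limsup_{n\to\infty}\mathbb P(|\theta_n|>\varepsilon)\le\frac{4K^2\alpha}{\varepsilon^2}.$$

Thus the probability bound does not need (H).

## IV. Applications

### A. Stability of the iterates

Finding conditions that guarantee stability of the iterates is left open in [1]. For globally exponentially stable DDEs, the same proof makes (A5) unnecessary.

**Corollary 1** *Assume (A1)–(A3), let $\theta_0,\dots,\theta_d$ be square integrable, and suppose that (5) holds with $R=\infty$. If*

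$$\beta:=e^{LS}\big(\sqrt{C_\xi\alpha S}+\alpha L\big)\le\tfrac14,$$

*then $\sup_n\|\theta_n\|_2<\infty$ and $\limsup_n\|\theta_n\|_2\le4\beta$.*

PROOF Every iterate is square integrable, by induction. Let $u_n=\max_{n-d\le k\le n+N}\|\theta_k\|_2$. In deriving (8), we may replace $C_\theta$ by $u_n$ and $\sigma$ by $\sqrt{C_\xi}(1+u_n)$. The last term in (7) vanishes, so

$$\|\theta_{n+N}\|_2\le\tfrac12u_n+\beta(1+u_n)\le\tfrac34u_n+\beta.\tag{9}$$

Hence $M_k=\max_{j\le k}\|\theta_j\|_2$ satisfies $M_k\le\max\{M_{d+N},\frac34M_k+\beta\}$. This gives $M_k\le\max\{M_{d+N},4\beta\}$ for all $k$. Taking upper limits in (9) finishes the proof. ∎

### B. Several delay blocks

Replace the drift in (1) by $\sum_{i=1}^qf_i(\theta_{n-d_i})$, where $f_i$ is $L_i$-Lipschitz and $f_i(0)=0$, and change (2) accordingly. This includes the two-delay model in [1, Sec. IV]. Put $L=\sum_iL_i$ and $d=\max_id_i$.

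Inequality (6) now holds with upper limit $t$, so $[\![z_0]\!]\le e^{L\tau}Y_n$. The comparison step, summed over $i$, gives the same bound (8). Theorem 1 and Corollary 1 therefore hold once $Y_n$ and $c$ are both multiplied by $e^{L\tau}$.

### C. Dependence on the horizon

**Example 2** Let $d=0$ and $f(\theta)=-\theta/\max(1,|\theta|^3)$ on $\mathbb R$. This map is Lipschitz. On a ball of radius $R\ge1$, solutions decay at exponential rate at least $R^{-3}$, so (A4) and (H) hold.

Let $\theta_0=0$ and $r=\alpha^{-1/6}\ge4$. When $|\theta_n|\le1$, let a *jump* occur with probability $\alpha^2/r^2$, in which case $\xi_{n+1}=\pm r/\alpha$ with a fair sign. In all other cases, let $\xi_{n+1}=0$. Then (A3) holds with $C_\xi=1$.

The iterates can leave $[-1,1]$ only by a jump, which lands at a modulus in $[r-1,r+1]$. Until they return, the modulus falls by at least $\alpha/(4r^2)$ per step. An excursion thus lasts at most $5r^3/\alpha$ steps, so

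$$\mathbb P(|\theta_n|>1)\le5\alpha r\le\tfrac12,\qquad\mathbb E[|\theta_n|^5]\le1+5\alpha r(2r)^5=161.$$

Hence (A5) holds uniformly in $\alpha$.

While the modulus is at least $r/2$, it falls by at most $4\alpha/r^2$ per step. A jump in any of the last $\lceil r^3/(16\alpha)\rceil$ steps therefore forces $|\theta_n|\ge r/2$. These jump events are disjoint, and each has probability at least $\alpha^2/(2r^2)$. For large $n$,

$$\mathbb P(|\theta_n|\ge r/2)\ge\frac{\alpha^{5/6}}{32},\qquad\mathbb E[|\theta_n|^2]\ge\frac{\sqrt\alpha}{128}.$$

So, even under (H), neither bound in (3) holds in general with a constant independent of the horizon.

## V. Conclusion

Measuring the past by a weighted sum reduces the theorem of [1] to the scalar inequality $a\le a/2+K\sqrt\alpha$. The proof needs no maximal inequality, no pathwise tracking lemma, and no separate estimate near the equilibrium. It also covers several delays and gives stability of the iterates under global exponential stability. The two examples show that the halving property and the dependence on the horizon, both present in the original argument, cannot simply be dropped.
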